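# Sharp fairness guarantees for the sigmoid integral probability metric in every dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A fair representation is useful only if the prediction models built on it are fair. Kim et al. (2022) proved that a representation with sigmoid integral probability metric (IPM) at most $\epsilon$ gives every Barron prediction model a demographic parity (DP) gap $O(\epsilon^{1/3})$, provided that the gap is measured by a polynomial. We determine the worst-case gap for general fairness functions, jointly in $\epsilon$ and in the dimension $m$ of the representation. For $\beta$-Hölder fairness functions its order is
$$\epsilon+\left(\frac{\epsilon^{2/(m+1)}}{\min\{m,\log(1/\epsilon)\}}\right)^{\beta},$$
with constants independent of $m$ in both directions. A logarithmic factor is left open only in the dimension $m=2\beta-1\ge2$. For thresholded classifiers under a margin condition, the optimal exponent is $2/(m+3)$. We also find the optimal dimension-free exponent for each analytic fairness function. For the logistic link and scores of Fourier mass at most $a$, it is $\min\{1,\frac4\pi\arctan\frac\pi a\}$ once the Barron constant is at least $\pi a$.

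## 1 Introduction

Prediction models trained on historical data can inherit its biases. Learning fair representation (LFR) addresses this by encoding the data so that the sensitive groups have similar distributions. Similarity is enforced by a class of discriminators, and the prediction model is chosen later. The value of the method thus depends on how much fairness passes from the discriminators to that model.

Kim et al. (2022) proposed a single sigmoid unit as the discriminator. Their Theorem 4.2 concerns a model $f$ in the Barron class $\mathcal F_{a,C}$. It states that if the sigmoid IPM is at most $\epsilon$, then the $k$-th moments of the score in the two groups differ by at most $c_k\epsilon^{1/3}$. They remark that the exponent may not be tight.

For moments, the exponent can be raised to one by a short argument going back to Barron (1993). However, the hinge surrogate, strong DP and the original DP of a classifier are not moments. Polynomial approximation does not transfer a power law to them, because the constants grow exponentially with the degree. The dimension also matters: the experiments of Kim et al. use $m$ as large as $60$, where a bound such as $c_m\epsilon^{2/(m+1)}$ says little.

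We therefore study the worst-case gap over the same class of models as a function of $\epsilon$, $m$ and the fairness function together. Section 2 discusses earlier work, Section 3 fixes the setting, Section 4 states the results and Section 5 lists what remains open. All proofs are in Appendix A. There are three contributions.

- We find the order of the worst-case gap for Hölder fairness functions, uniformly in the dimension. This settles strong DP for all $m$ and $\epsilon$.
- We find the optimal exponent for the original DP under a margin condition, and the exact order when $m^2\ge\log(1/\epsilon)$.
- We prove a converse to the moment guarantee. It gives the optimal dimension-free rate for the hinge function and the optimal dimension-free exponent for each analytic function.

## 2 Related works

**Guarantees for fair representations.** Madras et al. (2018) bound DP by the value of a sufficiently powerful adversary. For the sigmoid IPM, Kim et al. (2022) also obtain linear bounds for the moments of certain infinitely differentiable models and for thresholded linear models. Park et al. (2025) bound the $s$-Hölder IPM by the ReLU-IPM to the power $2s/(m+3)$ when $s<(m+3)/2$, with a constant depending on $m$. A Barron function is in general no smoother than $C^1$, so their result applies here only with $s\le1$, however smooth the fairness function is.

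**Comparing distributions through projections.** On the unit ball, Bobkov and Götze (2024) bound the Wasserstein distance $W_1$ by its max-sliced version to the power $2/(m+2)$. Niles-Weed and Shkrob (2026) prove this exponent optimal, and Zighem (2026) treats all $W_p$. Gerber et al. (2023) show that the halfspace discrepancy controls the energy distance, which is a Sobolev norm of order $-(m+1)/2$. We use their Plancherel argument.

For fixed $m$, that argument and mollification already give the upper exponents in Theorem 4.2 for $\beta\le1$ and in Theorem 4.3, and we do not claim those as new. The new parts are the sharp dependence on $m$, the range $\beta>1$, the matching examples within the Barron class, and Section 4.3.

**Sources of the techniques.** Depth separation results compare shallow and deep networks in high dimension (Eldan and Shamir, 2016; Safran et al., 2019; Venturi et al., 2021), including as discriminators (Domingo-Enrich, 2022). As in Venturi et al., our first example oscillates along a sum of univariate functions, so that its Fourier transform factorizes. Our second combines random signs on a grid (Beck and Chen, 1987) with a small-bias construction in the style of Naor and Naor (1993).

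Estimating Fourier norms of $e^{itf}$ through $L^2$ is classical (Kahane, 1970), as is the role of analyticity in Fourier algebras (Helson et al., 1959). Logarithmic Wasserstein bounds from approximate moments appear in Kong and Valiant (2017). The lifting in Theorem 4.4 is similar in spirit to the pattern matrix method (Sherstov, 2011).

## 3 Fair representation with the sigmoid IPM

### 3.1 Notations and preliminaries

**Notations.** An encoder $h$ maps the data into $\mathcal Z=[-1,1]^m$. Let $\mathbb P_s$ be the law of the representation in the sensitive group $s\in\{0,1\}$. Any pair of laws on $\mathcal Z$ can occur, so we omit $h$. Put $\mu=\mathbb P_0-\mathbb P_1$ and $\hat\mu(w)=\int e^{iw^\top z}d\mu(z)$. Throughout,
$$0<\epsilon\le 1/e,\qquad \ell=\log(1/\epsilon),\qquad p=(m+1)/2 .$$
Constants in $\lesssim$ and $\asymp$ may depend on the parameters $a,C,\beta,L$ below, and in Corollary 4.5 on $\phi$. **They never depend on $m$ or $\epsilon$.**

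**Prediction models.** For $a,C>0$, the class $\mathcal F_{a,C}$ consists of the real functions
$$f(z)=\int e^{iw^\top z}\,d\nu(w),\qquad \int d|\nu|\le a,\qquad \int\|w\|_1\,d|\nu|(w)\le C,$$
where $\nu$ is a complex measure on $\mathbb R^m$. This is the class of Kim et al., with the factor $(2\pi)^{-m}$ absorbed into $\nu$ as in Barron (1993).

We allow $\nu$ to have no density only for convenience. A wide smooth cutoff produces a density, leaves $f$ unchanged on $\mathcal Z$, and increases $a$ and $C$ by arbitrarily little (Siegel and Xu, 2021, Section 5). A representation in $[-M,M]^m$ is covered by replacing $C$ with $MC$.

**Fairness for DP.** For a fairness function $\phi:\mathbb R\to\mathbb R$, let
$$DP_\phi(f)=\Big|\int\phi(f)\,d\mu\Big| .$$
The original DP, written $\Delta DP(f)$, corresponds to $\phi(u)=\mathbb I(u\ge0)$. Up to normalization, strong DP is
$$\Delta SDP(f)=\int|\mathbb P_0(f>\tau)-\mathbb P_1(f>\tau)|\,d\tau .$$
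It equals the supremum of $DP_\phi(f)$ over 1-Lipschitz $\phi$.

### 3.2 The sigmoid IPM

With $\sigma(u)=(1+e^{-u})^{-1}$, define
$$d_{sig}(\mathbb P_0,\mathbb P_1)=\sup_{\theta\in\mathbb R^m,\ t\in\mathbb R}\Big|\int\sigma(\theta^\top z+t)\,d\mu(z)\Big| .$$
We call $(\mathbb P_0,\mathbb P_1,f)$ *$\epsilon$-admissible* if $d_{sig}(\mathbb P_0,\mathbb P_1)\le\epsilon$ and $f\in\mathcal F_{a,C}$. The following facts are standard.

**Proposition 3.1.** *Let $F_\theta(t)=\mu\{z:\theta^\top z\le t\}$. Then $d_{sig}(\mathbb P_0,\mathbb P_1)=\sup_{\theta,t}|F_\theta(t)|$, and*
$$\sup_t|F_\theta(t)|\le\frac1{2\pi}\int_{\mathbb R}|\hat\mu(r\theta)|\frac{dr}{|r|}.\tag{1}$$
*If $d_{sig}(\mathbb P_0,\mathbb P_1)\le\epsilon$, then for all $w$ and all $\theta$ with $\|\theta\|_1=1$,*
$$|\hat\mu(w)|\le2\epsilon\|w\|_1,\qquad\int_0^\infty|\hat\mu(r\theta)|^2\frac{dr}{r^2}\le2\pi\epsilon^2.\tag{2}$$

## 4 Theoretical studies of the worst-case gap

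We begin with $\phi_k(u)=u^k$, the case treated by Kim et al. The next bound follows directly from (2) and Barron's estimate for products.

**Proposition 4.1.** *Every $\epsilon$-admissible triple satisfies $DP_{\phi_k}(f)\le2ka^{k-1}C\epsilon$ for all $k\ge1$. The exponent of $\epsilon$ cannot be increased.*

### 4.1 DP-fairness when $\phi$ is Hölder smooth

Write $\beta=r+\gamma$ with $r\in\mathbb N_0$ and $0<\gamma\le1$. Let $\Phi_\beta$ be the set of functions $\phi$ such that $\|\phi^{(j)}\|_\infty\le1$ for $0\le j\le r$ and $|\phi^{(r)}(u)-\phi^{(r)}(v)|\le|u-v|^\gamma$. Let $\Omega_{m,\beta}(\epsilon)$ be the supremum of $DP_\phi(f)$ over $\phi\in\Phi_\beta$ and $\epsilon$-admissible triples in dimension $m$. Set
$$\rho_m(\epsilon)=\frac{\epsilon^{2/(m+1)}}{\min\{m,\ell\}}.$$

**Theorem 4.2.** *Let $a,C,\beta>0$. If $m\ne2\beta-1$, or if $m=\beta=1$, then*
$$\Omega_{m,\beta}(\epsilon)\asymp\epsilon+\rho_m(\epsilon)^\beta .$$
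*If $m=2\beta-1\ge2$, then $\epsilon\lesssim\Omega_{m,\beta}(\epsilon)\lesssim\epsilon\ell$. In particular, the worst-case $\Delta SDP$ has order $\rho_m(\epsilon)$ for every $m\ge1$.*

In fixed dimension the optimal exponent is thus $\min\{1,2\beta/(m+1)\}$. It keeps improving beyond $\beta=1$, although $\phi\circ f$ need not become smoother. When $m\ge\ell$, the gap has order $\ell^{-\beta}$. So the guarantee stops deteriorating at dimension $\log(1/\epsilon)$. To certify strong DP at level $\eta$ in all dimensions, an IPM value of $e^{-\Theta(1/\eta)}$ is both necessary and sufficient.

The main step is Lemma A.2. It shows that a fairness function bounded by one and with frequencies in $[-t,t]$ has gap at most $\epsilon(1+Kt/m)^{(m+1)/2}$.

### 4.2 DP-fairness for thresholded classifiers

Some assumption is needed to control $\Delta DP$. Already for $m=1$, two interlaced grids of spacing $1/n$ have IPM $O(1/n)$, and the sign of $n^{-1}\cos(2\pi nz)$ separates them. We use a margin condition of the type introduced by Mammen and Tsybakov (1999):
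$$\mathbb P_0(|f|\le u)\le Lu\quad\text{for all }u>0.\tag{3}$$
It holds, for example, if the score has a density bounded by $L/2$ in group $0$. Let $\Gamma_m(\epsilon)$ be the supremum of $\Delta DP(f)$ over $\epsilon$-admissible triples that satisfy (3).

**Theorem 4.3.** *There is $L_0=L_0(a,C)$ such that, for $L\ge L_0$ and all $m\ge1$,*
$$\frac{\epsilon^{2/(m+3)}}{\ell^5}\lesssim\Gamma_m(\epsilon)\lesssim\frac{\epsilon^{2/(m+3)}}{\min\{m,\ell\}}.$$
*If $m^2\ge\ell$, the right-hand side is the exact order. The upper bound holds for every $L>0$.*

### 4.3 DP-fairness without dependence on the dimension

By Proposition 4.1, the $k$-th moments of $f/a$ in the two groups differ by $O(k\epsilon)$. The next theorem shows that, in unrestricted dimension, closeness of moments is essentially the only constraint on the scores.

**Theorem 4.4.** *Let $U_0,U_1$ be random variables in $[-1,1]$ with $|\mathbb EU_0^k-\mathbb EU_1^k|\le\epsilon$ for all $k\ge1$. Put $m=\lceil\epsilon^{-2}\rceil$ and $f(z)=\frac am\sum_{j=1}^m\cos(\pi z_j)\in\mathcal F_{a,\pi a}$. Then there are random vectors $Z_s\in\mathcal Z$, coupled with $U_s$ and with laws $\mathbb P_s$, such that*
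$$d_{sig}(\mathbb P_0,\mathbb P_1)\lesssim\epsilon\ell,\qquad\mathbb E|f(Z_s)-aU_s|\le8a\epsilon\quad(s=0,1).$$

This allows us to treat individual fairness functions. Let $\Omega_\phi(\epsilon)$ be the supremum of $DP_\phi(f)$ over $\epsilon$-admissible triples in all dimensions, and let
$$\alpha(\phi)=\sup\{\alpha\ge0:\Omega_\phi(\epsilon)=O(\epsilon^\alpha)\}.$$
Let $b(\phi)$ be the supremum of those $b\in(0,\pi/4]$ for which $x\mapsto\phi(a\tanh x)$ extends holomorphically to $|\operatorname{Im}x|<b$. Set $b(\phi)=0$ if there is no such $b$.

**Corollary 4.5.** *Suppose that $C\ge\pi a$.*

1. *If $a>1$, the hinge function $\phi(u)=(u+1)_+$ has $\Omega_\phi(\epsilon)\asymp1/\ell$.*
2. *If $\phi$ is Lipschitz and nonconstant on $[-a,a]$, then $\alpha(\phi)\le4b(\phi)/\pi$. Equality holds if $\phi$ is real analytic in a neighborhood of $[-a,a]$.*
3. *The logistic link has $\alpha(\sigma)=\min\{1,\frac4\pi\arctan\frac\pi a\}$.*

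For Lipschitz $\phi$, a dimension-free power law therefore requires $\phi$ to be analytic on $(-a,a)$. Part 3 describes the DP of the randomized classifier that accepts with probability $\sigma(f)$.

### 4.4 Extension to other fairness measures

The results concern arbitrary pairs of laws on $\mathcal Z$. Applying them to the laws of the representation given both the group and the label yields the same bounds for equal opportunity. Summing over the labels yields them for equalized odds.

## 5 Conclusion

For Barron models, the $\epsilon^{1/3}$ guarantee for polynomials can be replaced by two-sided bounds that cover smooth, Lipschitz and thresholded fairness measures in all dimensions. The lower bounds describe the worst representation with a given IPM value. They do not assert that training produces such a representation.

Two logarithmic gaps remain in Theorems 4.2 and 4.3: the dimension $m=2\beta-1\ge2$ in the first, and the range $m^2<\ell$ in the second. Neither affects the exponents. We also leave open the value of $\alpha(\phi)$ when $C<\pi a$.

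## Appendix A: Theoretical proofs

### A.1 Proofs of Propositions 3.1 and 4.1

**Proof of Proposition 3.1.** The identity $\sigma(x)=\int\mathbb I(-x\le u)\sigma'(u)\,du$ writes each discriminator as an average of indicators of halfspaces. Conversely, $\mathbb I(x\le t)=\lim_n\sigma(n^2(t-x)+n)$. This proves the formula for $d_{sig}$.

The function $F_\theta$ is right-continuous and vanishes outside $[-\|\theta\|_1,\|\theta\|_1]$. Integration by parts gives
$$\hat\mu(r\theta)=-ir\int e^{irt}F_\theta(t)\,dt.$$
If the right side of (1) is finite, Fourier inversion bounds $|F_\theta(t)|$ by it for almost every $t$, and right-continuity extends this to every $t$. The two bounds in (2) follow from $|F_\theta|\le\epsilon$, by the triangle inequality and by Plancherel's identity respectively. ∎

**Proof of Proposition 4.1.** The function $f^k$ is represented by the convolution power $\nu^{*k}$, and $\int\|w\|_1\,d|\nu^{*k}|\le ka^{k-1}C$. Now apply (2) to $\int f^kd\mu=\int\hat\mu\,d\nu^{*k}$.

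For optimality, take
$$\mathbb P_0=\delta_0,\qquad\mathbb P_1=(1-\epsilon)\delta_0+\epsilon\delta_{e_1},\qquad f(z)=\min\{a,C,1\}\sin z_1.\tag{A.1}$$
This triple is $\epsilon$-admissible, and $DP_\phi(f)=\epsilon|\phi(f(e_1))-\phi(0)|$. ∎

### A.2 Proof of Theorem 4.2

The upper bound rests on Lemmas A.1 and A.2, and the lower bound on Lemma A.3. We also use two elementary facts:
$$e^{ct}\le(1+e^{2c}t/m)^{m/2}\qquad(c>0,\ 0\le t\le m),\tag{A.2}$$
$$m(\epsilon^{-1/q}-1)\asymp\epsilon^{-1/q}\min\{m,\ell\}\qquad(m/2\le q\le2m).\tag{A.3}$$
The first follows from the convexity of $x\mapsto e^{2cx}$ on $[0,1]$. The second follows from $1-e^{-x}\asymp\min\{1,x\}$.

**Lemma A.1.** *If $d_{sig}(\mathbb P_0,\mathbb P_1)\le\epsilon$, then for all $v\in\mathbb R^m$ and $R>0$,*
$$\int|\hat\mu(w)|^2e^{-2\|w-v\|_1/R}\,dw\le4\pi\epsilon^2R^{m-1}(\|v\|_1+mR)^2 .$$

*Proof.* Let $H(w)=e^{-2\|w-v\|_1/R}$ and $\|\theta\|_1=1$. For $u\ge r\ge0$ we have $H(u\theta)\ge e^{-2(u-r)/R}H(r\theta)$. Hence
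$$r^{m+1}H(r\theta)\le\frac2R\int_0^\infty u^{m+1}H(u\theta)\,du .$$
Together with (2), this gives
$$\int_0^\infty|\hat\mu(r\theta)|^2H(r\theta)\,r^{m-1}dr\le\frac{4\pi\epsilon^2}R\int_0^\infty u^2H(u\theta)\,u^{m-1}du .$$
Integrate over $\theta$ in polar coordinates for the $\ell_1$ norm. The left side of the lemma is then at most $4\pi\epsilon^2R^{-1}\int\|w\|_1^2H(w)\,dw$.

Finally, $R^{-m}H$ is a probability density under which each $w_j-v_j$ has second moment $R^2/2$. By Minkowski's inequality, $\int\|w\|_1^2H\le R^m(\|v\|_1+mR)^2$. ∎

We say that a bounded continuous function $\psi$ on $\mathbb R$ has *type $t$* if its distributional Fourier transform is supported in $[-t,t]$. Such a function extends to an entire function, and Bernstein's inequality gives $\|\psi^{(k)}\|_\infty\le t^k\|\psi\|_\infty$ (Boas, 1954, Chapter 11).

**Lemma A.2.** *There is $K=K(a,C)$ such that, for every $\epsilon$-admissible triple and every $\psi$ of type $t>0$,*
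$$DP_\psi(f)\le\epsilon\|\psi\|_\infty\Lambda(t),\qquad\text{where }\Lambda(t)=(1+Kt/m)^{p}.$$

*Proof.* Assume $\|\psi\|_\infty=1$. Taylor expansion at zero and Proposition 4.1 give
$$DP_\psi(f)\le2Cte^{at}\epsilon\le e^{(a+2C)t}\epsilon.$$
By (A.2), this settles the case $t\le m$.

Let $t>m$ and $R=\max\{1,C\}\,t/m$, so that $R\ge1$ and $Ct/R\le m$. Since $f$ is real, we may symmetrize $\nu$ so that $\nu(-B)=\overline{\nu(B)}$ for all Borel sets $B$. This increases neither of its two norms. Write $f=f_0+f_1$ by restricting $\nu$ to $\|w\|_1\le R$ and to $\|w\|_1>R$. Both parts are real on $\mathbb R^m$, and $f_0$ is entire.

*Step 1: low frequencies.* For $k\ge0$ define the entire function
$$G_k(z)=t^{-k}\psi^{(k)}(f_0(z))\exp\Big(-\tfrac12\sum_jz_j^2\Big).$$
Let $x,y\in\mathbb R^m$ with $\|y\|_\infty\le1/R$. Since $|e^u-1|\le2|u|$ for $|u|\le1$, we have $|f_0(x+iy)-f_0(x)|\le2C/R$. Taylor's formula gives $|\psi^{(k)}(u+\zeta)|\le t^ke^{t|\zeta|}$ for real $u$ and complex $\zeta$. Therefore
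$$|G_k(x+iy)|\le e^{2m}e^{m/2}e^{-\|x\|_2^2/2}.$$

Put $\gamma_k(w)=(2\pi)^{-m}\int G_k(x)e^{-iw^\top x}dx$. The Gaussian decay allows us to shift the contour to $\mathbb R^m+iy$. Plancherel's identity then gives
$$\int|\gamma_k(w)|^2e^{-2w^\top y}dw=(2\pi)^{-m}\int|G_k(x+iy)|^2dx\le2^{-m}e^{5m}.$$
Summing over the $2^m$ points $y\in\{\pm1/R\}^m$, we obtain
$$\int|\gamma_k(w)|^2e^{2\|w\|_1/R}dw\le e^{5m}.$$
In particular $\gamma_k$ is integrable. By the Cauchy–Schwarz inequality and Lemma A.1, for every $v\in\mathbb R^m$,
$$\Big|\int G_k(z)e^{iv^\top z}d\mu(z)\Big|=\Big|\int\gamma_k(w)\hat\mu(w+v)\,dw\Big|\le4me^{5m/2}\epsilon R^p\Big(1+\frac{\|v\|_1}R\Big).\tag{A.4}$$

*Step 2: high frequencies.* For a function $g(z)=\int e^{iv^\top z}d\lambda(v)$, put
$$\|g\|_R=\int(1+\|v\|_1/R)\,d|\lambda|(v).$$
This norm is submultiplicative, and $\|f_1\|_R\le2C/R\le2m/t$.

Fix $\chi\in C_c^\infty(\mathbb R)$ equal to $e^{u^2/2}$ on $[-1,1]$, and let $W(z)=\prod_j\chi(z_j)$. Since $R\ge1$, we have $\|W\|_R\le K_0^m$ for an absolute constant $K_0$. Expanding $\psi$ around $f_0(z)$ gives, uniformly on $\mathcal Z$,
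$$\psi(f)=\sum_{k\ge0}\frac{t^k}{k!}\,G_k\,f_1^k\,W .$$
Integrate (A.4) against the measure that represents $f_1^kW$, and sum over $k$. The result is
$$DP_\psi(f)\le4me^{5m/2}\epsilon R^pK_0^m\sum_{k\ge0}\frac{(2m)^k}{k!}\le\epsilon(K_1R)^p$$
for an absolute constant $K_1$. This is at most $\epsilon\Lambda(t)$ if $K\ge K_1\max\{1,C\}$. ∎

A *parity triple of size $T\ge1$* consists of probability measures $Q_0,Q_1$ on $\mathcal Z$ and a function $g\in\mathcal F_{T,T}$ such that $Q_s(g\in2\mathbb Z+s)=1$ for $s=0,1$.

**Lemma A.3.** *For all $m$ and $\epsilon$ there is a parity triple of size $T\lesssim1/\rho_m(\epsilon)$ with $d_{sig}(Q_0,Q_1)\le\epsilon$.*

*Proof.* We first construct, for each integer $n\ge1$, a parity triple with
$$T\lesssim mn,\qquad d_{sig}(Q_0,Q_1)\le(6/n)^p.\tag{A.5}$$
Write $z=(z_1,z')$ and let $g(z)=2n(z_1+\|z'\|_2^2)$ on $\mathcal Z$. Extend $u$ and $u^2$ from $[-1,1]$ to fixed functions in $C_c^\infty(\mathbb R)$. This extends $g$ to a member of $\mathcal F_{T,T}$ with $1\le T\lesssim mn$.

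Let $A(u)=(1-|u|)_+$, whose Fourier transform is $\hat A(r)=4r^{-2}\sin^2(r/2)$. Under $Q_s$, draw $z'$ uniformly from $[-1,1]^{m-1}$. Given $z'$, let $z_1=u$ with probability $A(u)/n$, where $u$ runs over
$$\frac s{2n}-\|z'\|_2^2+\frac1n\mathbb Z .$$
With $\lambda_k=2\pi nk$, Poisson summation gives
$$\frac1n\sum_uA(u)e^{iw_1u}=\sum_{k\in\mathbb Z}(-1)^{ks}\hat A(w_1+\lambda_k)\,e^{i\lambda_k\|z'\|_2^2}.$$
At $w_1=0$ the right side equals one, so $Q_s$ is a probability measure. By construction, $g\in2\mathbb Z+s$ almost surely under $Q_s$.

Let $\mu=Q_0-Q_1$. If $m=1$, then $\mu$ has atoms $(-1)^jA(j/2n)/n$ at the points $j/2n$. The mass of a half-line splits into at most two alternating sums with monotone terms. It is thus at most $2/n$ in absolute value, which proves (A.5) for $m=1$.

Let $m\ge2$. Van der Corput's lemma states that $|\int_Ie^{i\varphi}|\le8\lambda^{-1/2}$ if $\varphi$ is real and $|\varphi''|\ge\lambda$ on the interval $I$ (Stein, 1993, Chapter VIII). Applying it in each coordinate of $z'$ yields
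$$|\hat\mu(w)|\le2\sum_{k\text{ odd}}\hat A(w_1+\lambda_k)\,(8/|\lambda_k|)^{(m-1)/2}.$$
For $k\neq0$ we also have
$$\int\hat A(r+\lambda_k)\frac{dr}{|r|}=\int\frac{4\sin^2(r/2)}{(r+\lambda_k)^2\,|r|}\,dr\le\frac{4\pi+8}{|\lambda_k|}.$$
Here we used $\int\hat A=2\pi$ on $|r|\ge|\lambda_k|/2$, and $4\sin^2(r/2)\le2|r|$ on the complement. The same bound holds with $\hat A(r\theta_1+\lambda_k)$ in the integrand. This follows by scaling if $\theta_1\ne0$, and the integrand vanishes if $\theta_1=0$.

Since $p\ge3/2$ and $\sum_{k\text{ odd}}|k|^{-3/2}<4$, inequality (1) gives
$$d_{sig}(Q_0,Q_1)\le\sum_{k\text{ odd}}(8/|\lambda_k|)^p\le4\Big(\frac4{\pi n}\Big)^p\le(6/n)^p .$$
This proves (A.5).

Now apply (A.5) in dimension $m'=\min\{m,\lceil\ell\rceil\}$ with $n=\lceil6\epsilon^{-2/(m'+1)}\rceil$, and set the remaining coordinates to zero. The IPM is at most $\epsilon$. If $m'<m$, then $n$ is bounded by an absolute constant. In both cases $m'n\lesssim1/\rho_m(\epsilon)$. ∎

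**Proof of Theorem 4.2.** *Upper bound.* Define $t_0$ by $\Lambda(t_0)=1/\epsilon$. By (A.3), $t_0\asymp1/\rho_m(\epsilon)$. If $t_0<1$, the trivial bound $DP_\phi(f)\le2$ suffices. Otherwise put $t_j=2^{-j}t_0$ for $0\le j\le J$, where $1\le t_J<2$.

Fix an even real Schwartz function $\kappa$ whose Fourier transform is supported in $[-1,1]$ and equals one near zero. For $\phi\in\Phi_\beta$, let $S_t\phi$ be the convolution of $\phi$ with $t\kappa(t\,\cdot)$. It has type $t$, and $\|S_t\phi\|_\infty\lesssim1$. All moments of $\kappa$ of positive order vanish, so Taylor's formula gives $\|\phi-S_t\phi\|_\infty\lesssim t^{-\beta}$. Decompose
$$\phi=(\phi-S_{t_0}\phi)+\sum_{j<J}(S_{t_j}\phi-S_{t_{j+1}}\phi)+S_{t_J}\phi .$$
Applying Lemma A.2 to every term but the first gives
$$DP_\phi(f)\lesssim t_0^{-\beta}+\epsilon\sum_{j=0}^Jt_j^{-\beta}\Lambda(t_j).\tag{A.6}$$

Suppose that $p\le\beta$, which leaves finitely many values of $m$. Then $\Lambda(t)\lesssim t^p$ for $t\ge1$, and $\rho_m(\epsilon)^\beta\le\epsilon$. The sum in (A.6) is $O(1)$ if $p<\beta$, and $O(J+1)=O(\ell)$ if $p=\beta$. When $m=\beta=1$, the function $\phi\circ f$ is $C$-Lipschitz, and integration by parts gives the better bound $2C\epsilon$.

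Suppose that $p>\beta$. Let $\beta'$ be the smallest multiple of $1/2$ that exceeds $\beta$, so that $p\ge\beta'$. Bernoulli's inequality and $p/m\ge1/2$ give $\Lambda(t_0)\ge(Kt_0/(2\beta'))^{\beta'}$. Also $\Lambda(1)\le e^K$. Since $\log\{t^{-\beta'}\Lambda(t)\}$ is convex in $\log t$, for $1\le t\le t_0$ we have
$$t^{-\beta'}\Lambda(t)\le\max\{\Lambda(1),\,t_0^{-\beta'}\Lambda(t_0)\}\lesssim t_0^{-\beta'}\Lambda(t_0)=t_0^{-\beta'}/\epsilon .$$
The second term of (A.6) is therefore $\lesssim t_0^{-\beta'}\sum_jt_j^{\beta'-\beta}\lesssim t_0^{-\beta}\asymp\rho_m(\epsilon)^\beta$.

*Lower bound.* Example (A.1) with $\phi=\frac12\sin$ gives $\Omega_{m,\beta}(\epsilon)\gtrsim\epsilon$. Next take the triple of Lemma A.3, let $c=\min\{a,C\}$, and set
$$\mathbb P_s=Q_s,\qquad f=cg/T,\qquad\phi(u)=c'T^{-\beta}\cos(\pi Tu/c).$$
Then $f\in\mathcal F_{a,C}$, and $\phi\in\Phi_\beta$ for a small $c'=c'(c,\beta)>0$. The gap is $2c'T^{-\beta}\gtrsim\rho_m(\epsilon)^\beta$.

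Finally, on $[-a,a]$ every 1-Lipschitz function agrees, up to an additive constant, with $\max\{1,a\}$ times a member of $\Phi_1$. Since $\epsilon\lesssim\rho_m(\epsilon)$, the statement about $\Delta SDP$ follows. ∎

### A.3 Proof of Theorem 4.3

The first lemma turns a parity triple into a classifier that satisfies the margin condition. It gains more when $g$ takes few values, and the second lemma supplies such a $g$.

**Lemma A.4.** *Let $(Q_0,Q_1,g)$ be a parity triple of size $T$, and let $q=\max_j(Q_0+Q_1)(g=j)$. There are laws $\mathbb P_0,\mathbb P_1$ on $\mathcal Z$ and $f\in\mathcal F_{a,C}$ that satisfy (3) with a constant $L_0(a,C)$, and for which*
$$\Delta DP(f)\ge\frac1{4T},\qquad d_{sig}(\mathbb P_0,\mathbb P_1)=\frac{d_{sig}(Q_0,Q_1)}{2Tq}\le d_{sig}(Q_0,Q_1).$$

*Proof.* Since $|g|\le T$, we have $q\ge2/(2T+1)$. Hence $\eta=1/(2Tq)\le1$.

Let $j$ attain the maximum $q$. Only one of $Q_0,Q_1$ charges $\{g=j\}$. So one of the two thresholds $\tau=j\pm\frac12$ satisfies
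$$|Q_0(g\ge\tau)-Q_1(g\ge\tau)|\ge q/2 .$$

Let $Q_s'$ be the image of $Q_s$ under $z\mapsto z/2$. Fix a real $\chi\in C_c^\infty(\mathbb R)$ that vanishes on $[-\frac12,\frac12]$ and has $\chi(1)=4$. Define
$$\mathbb P_s=(1-\eta)\delta_{e_1}+\eta Q_s',\qquad f(z)=c\Big\{\frac{g(2z)-\tau}T+\chi(z_1)\Big\}.$$
As $|\tau|\le3T/2$, we have $f\in\mathcal F_{a,C}$ for a small $c=c(a,C)>0$, and $f(e_1)\ge c$. The IPM is invariant under dilation, so it equals $\eta\,d_{sig}(Q_0,Q_1)$. Moreover $\Delta DP(f)\ge\eta q/2=1/(4T)$.

At most $4x$ integers lie within distance $x$ of the half-integer $\tau$. For $u<c$ it follows that
$$\mathbb P_s(|f|\le u)\le\eta q\cdot4uT/c=2u/c .$$
For $u\ge c$ the same bound is trivial. Thus $L_0=2/c$ works. ∎

**Lemma A.5.** *Let $N$ be prime, $k=2\lceil3m^2\log N\rceil$ and $J=\lceil4mk^2\log N\rceil$, and suppose that $N\ge4k$. For an absolute constant $K_2\ge4$, there is a parity triple of size $T=K_2JmN\log N$ with*
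$$q\ge1/J,\qquad d_{sig}(Q_0,Q_1)\le e\sqrt k\,N^{-p}.$$

*Proof. Step 1: nearly independent signs.* Let $X=\{0,\dots,N-1\}^m$ and $I=\{1,\dots,\lfloor N/(2k)\rfloor\}\subset\mathbb Z_N$. The density $\iota=|I|/N$ lies between $1/(4k)$ and $1/(2k)$. Draw $(\xi_j,u_j)\in\mathbb Z_N^m\times\mathbb Z_N$ independently and uniformly for $1\le j\le J$, and put
$$B_j(x)=\mathbb I(\xi_j^\top x+u_j\in I),\qquad B=\sum_jB_j,\qquad\zeta(x)=(-1)^{B(x)} .$$
For each $j$, the variables $B_j(x)$, $x\in X$, are pairwise independent.

Let $E\subset X$ with $1\le|E|\le k$, and let $Y=\sum_{x\in E}B_1(x)$. The union bound gives
$$\Pr(Y=0)\ge\tfrac12,\qquad\Pr(Y=1)\ge\iota-(k-1)\iota^2\ge\tfrac1{8k}.$$
Thus $0\le\mathbb E(-1)^Y\le1-1/(4k)$, and
$$0\le\mathbb E\prod_{x\in E}\zeta(x)\le e^{-J/(4k)}\le N^{-mk}.$$

Now let $D\subset X$ with $|D|\le N^{m-1}$, and expand the $k$-th moment of $\sum_{x\in D}\zeta(x)$. At most $(k|D|)^{k/2}$ tuples contain every point an even number of times. The other tuples contribute at most $|D|^kN^{-mk}\le1$ in total. Since $k$ is even, Markov's inequality gives
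$$\Pr\Big(\Big|\sum_{x\in D}\zeta(x)\Big|>e\sqrt{kN^{m-1}}\Big)\le2e^{-k}.\tag{A.7}$$

*Step 2: the measures.* Consider the $2N^m$ points $z^{x,i}=(x+\frac i2e_1)/N$, where $x\in X$ and $i\in\{0,1\}$. Let $Q_s$ be uniform on the $N^m$ points for which $B(x)+i\equiv s\pmod2$. Then
$$Q_0-Q_1=N^{-m}\sum_{x\in X}\zeta(x)(\delta_{z^{x,0}}-\delta_{z^{x,1}}).$$
A halfspace separates at most one pair $z^{x,0},z^{x,1}$ on each line parallel to $e_1$, always with the same orientation. Its signed mass is therefore $\pm N^{-m}\sum_{x\in D}\zeta(x)$, where $D$ depends only on the halfspace and $|D|\le N^{m-1}$.

Halfspaces have VC dimension $m+1$. By Sauer's lemma, at most $(2N^m+1)^{m+1}\le N^{4m^2}$ sets $D$ occur. Since $2e^{-k}N^{4m^2}<1$, (A.7) shows that some outcome has $d_{sig}(Q_0,Q_1)\le e\sqrt kN^{-p}$. Fix this outcome.

*Step 3: the function.* The Fourier coefficients of the indicator of an interval in $\mathbb Z_N$ have absolute sum $O(\log N)$. Expand each $B_j$ in characters, reduce the frequencies modulo $N$, and take real parts. This gives a real trigonometric polynomial $g_0$ with $g_0(x/N)=B(x)$ for $x\in X$. Its coefficients have absolute sum $O(J\log N)$, and its frequencies satisfy $\|w\|_1\le2\pi mN$. Set
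$$g(z)=\cos^2(\pi Nz_1)\,g_0(z)+\sin^2(\pi Nz_1)\Big\{g_0\Big(z-\frac{e_1}{2N}\Big)+1\Big\}.$$
Then $g\in\mathcal F_{T,T}$ if $K_2$ is large, and $g(z^{x,i})=B(x)+i$. On these points $g$ takes at most $J+2\le2J$ values, so $q\ge1/J$. ∎

**Proof of Theorem 4.3.** *Upper bound.* We use a smoothing argument of Esseen type. With $\kappa$ as in Section A.2, the functions
$$\psi=\mathbb I_{[0,\infty)}*\kappa,\qquad\omega(u)=\frac{\sin^2(u/2)}{u^2}+\frac{\cos^2(u/2)}{(u-\pi)^2}$$
have type one. They satisfy $|\psi(u)-\mathbb I(u\ge0)|\lesssim\omega(u)\asymp(1+u^2)^{-1}$. By (3), for every $t>0$,
$$\int\frac{d\mathbb P_0}{1+t^2f^2}=\int_0^\infty\mathbb P_0(|f|\le u/t)\,\frac{2u\,du}{(1+u^2)^2}\le\frac{\pi L}{2t}.$$
Since $\mathbb P_0+\mathbb P_1=2\mathbb P_0-\mu$, Lemma A.2 yields
$$\Delta DP(f)\lesssim\Big|\int\psi(tf)\,d\mu\Big|+\Big|\int\omega(tf)\,d\mu\Big|+\int\omega(tf)\,d\mathbb P_0\lesssim\frac{\epsilon\,t\Lambda(t)+1}t .$$

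There is $K'=K'(a,C)$ such that $t\Lambda(t)\le(1+K't/m)^{p+1}$ for all $t>0$. For $t\le m$, this follows from $t\Lambda(t)\le e^{(K+1)t}$ and (A.2). For $t>m$, it follows from $t\le2^{p+1}t/m$. Choose $t=(m/K')(\epsilon^{-1/(p+1)}-1)$. Then $\epsilon t\Lambda(t)\le1$, and (A.3) gives the upper bound.

*Lower bound.* Lemmas A.3 and A.4 give
$$\Gamma_m(\epsilon)\gtrsim\rho_m(\epsilon)=\frac{\epsilon^{2/(m+3)}}{\min\{m,\ell\}}\exp\Big(-\frac{4\ell}{(m+1)(m+3)}\Big).$$
This matches the upper bound if $m^2\ge\ell$, and also if $\ell$ is bounded by an absolute constant.

It remains to treat $m^2<\ell$ with $\ell$ large. By Bertrand's postulate, choose a prime $N$ between $\epsilon^{-1/(p+1)}$ and $2\epsilon^{-1/(p+1)}$. Then $N\ge e^{\sqrt\ell/2}$ and $m\log N\lesssim\ell$. The parameters of Lemma A.5 satisfy
$$k\lesssim\ell^{3/2},\qquad J\lesssim\ell^4,\qquad T\lesssim\ell^5N .$$
In particular, $N\ge4k$ once $\ell$ exceeds an absolute constant. Since $k\le8m^2\log N$, we have
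$$2Tq\ge8mN\log N\ge e\sqrt k\,N.$$
Lemma A.4 now gives a triple with IPM at most $N^{-p-1}\le\epsilon$ and with $\Delta DP(f)\ge1/(4T)\gtrsim\epsilon^{2/(m+3)}\ell^{-5}$. ∎

### A.4 Proofs of Theorem 4.4 and Corollary 4.5

**Proof of Theorem 4.4.** Given $U_s=u$, draw $X_1,\dots,X_m$ independently with
$$\Pr(X_j=0)=\frac{1+u}2,\qquad\Pr(X_j=1)=\Pr(X_j=-1)=\frac{1-u}4 .$$
Let $V$ be independent and uniform on $\mathcal Z$, and put $Z_s=(1-\epsilon)X+\epsilon V$. Conditionally on $U_s=u$, each $\cos(\pi X_j)$ has mean $u$ and variance at most one. Also $\|Z_s-X\|_\infty\le2\epsilon$. Hence
$$\mathbb E|f(Z_s)-aU_s|\le a(m^{-1/2}+2\pi\epsilon)\le8a\epsilon .$$

The conditional characteristic function of $X$ is
$$\prod_{j=1}^m\{\cos^2(w_j/2)+u\sin^2(w_j/2)\}.$$
This is a polynomial in $u$ whose coefficients are nonnegative and sum to one. Its expectations at $u=U_0$ and $u=U_1$ therefore differ by at most $\epsilon$, for every $w$. It follows that
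$$|\hat\mu(w)|\le\epsilon\prod_j\Big|\frac{\sin(\epsilon w_j)}{\epsilon w_j}\Big|.$$
We also have the trivial bound $|\hat\mu(w)|\le2\|w\|_1$. For $\|\theta\|_\infty=1$, these give
$$|\hat\mu(r\theta)|\le\min\{2m|r|,\ \epsilon,\ 1/|r|\}.$$
By (1), $d_{sig}(\mathbb P_0,\mathbb P_1)\le\pi^{-1}\epsilon\{2+\log(2m/\epsilon^2)\}\lesssim\epsilon\ell$. ∎

**Proof of Corollary 4.5.** *Part 1.* The upper bound follows from the statement on $\Delta SDP$ in Theorem 4.2, because $\rho_m(\epsilon)\le1/\ell$ for all $m$.

For the lower bound, take a nondegenerate closed interval $I\subset(-1,1)$ centered at $-1/a$, and let $r=\max_I|u|<1$. Bernstein (1914) proved that the distance in $C[-1,1]$ from $|u|$ to the polynomials of degree at most $n$ is at least $c/n$, for an absolute $c>0$. Rescale this to $I$ and apply the Hahn–Banach and Riesz theorems. We obtain $U_0,U_1\in I$ whose first $n$ moments agree and for which
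$$|\mathbb E\phi(aU_0)-\mathbb E\phi(aU_1)|\ge c_a/n,\qquad c_a>0 .$$
All their moments differ by at most $2r^n$. For large $n$, Theorem 4.4 gives a triple with IPM $O(nr^n)$ and gap at least $c_a/n-32ar^n$. Take $n=\lceil K_3\ell\rceil$ with $K_3=K_3(a)$ large.

*Part 2, the inequality.* Suppose that $\Omega_\phi(\epsilon)=O(\epsilon^\alpha)$ with $\alpha>0$. The model $a\cos(\pi z_1)$ takes every value in $[-a,a]$, so a two-point example as in (A.1) shows that $\alpha\le1$. Fix $0<\alpha'<\alpha$. By Theorem 4.4, whenever all moments of $U_0,U_1\in[-1,1]$ differ by at most $\epsilon$,
$$|\mathbb E\phi(aU_0)-\mathbb E\phi(aU_1)|=O((\epsilon\ell)^\alpha+\epsilon)=O(\epsilon^{\alpha'}).\tag{A.8}$$

For $t>0$ and $\vartheta\in\mathbb R$, let $U_s=\tanh Y_s$, where $Y_s$ has the probability density
$$\pi^{-1/2}e^{-x^2}\Big[1+\frac s2\big\{\cos(tx+\vartheta)-e^{-t^2/4}\cos\vartheta\big\}\Big].$$
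On the strip $|\operatorname{Im}x|\le\pi/4$, the function $\tanh$ is holomorphic and bounded by one. Shifting the contour to the upper boundary gives
$$\int\tanh^k(x)\,e^{-x^2}e^{itx}dx=O(e^{-\pi t/4})$$
uniformly in $k$. So all moments of $U_0$ and $U_1$ differ by $O(e^{-\pi t/4})$.

Apply (A.8) with $\vartheta=0$ and $\vartheta=\pi/2$. It shows that the Fourier transform of $\phi(a\tanh x)e^{-x^2}$ is $O(e^{-\alpha'\pi|t|/4})$. By Fourier inversion, this function extends holomorphically to $|\operatorname{Im}x|<\alpha'\pi/4$. Letting $\alpha'\uparrow\alpha$ gives $\alpha\le4b(\phi)/\pi$.

*Part 2, the equality.* For $0<b\le\pi/4$, the map $\tanh$ sends the strip $|\operatorname{Im}x|<b$ conformally onto a convex lens $D_b$ with corners $\pm1$. The lens $D_{\pi/4}$ is the unit disc.

Let $\phi$ be analytic near $[-a,a]$, and fix $0<b_0<b_1<b(\phi)$. Then $\phi$ is holomorphic on the union of $aD_{b(\phi)}$ and two small discs around $\pm a$. This open set contains $a\overline{D_{b_1}}$, so it contains $a'\overline{D_{b_1}}$ for some $a'>a$.

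For an $\epsilon$-admissible triple, consider
$$S(\zeta)=\int\frac{d\mu(z)}{\zeta-f(z)},\qquad\zeta\notin[-a,a].$$
On $|\zeta|=a'$, the geometric series and Proposition 4.1 give $|S(\zeta)|\le2C\epsilon/(a'-a)^2$. The image of the strip $b_0\le\operatorname{Im}x\le\pi/4$ under $a'\tanh$ has positive distance from $[-a,a]$. On this image, $S$ is therefore bounded independently of the triple and of $m$.

Hadamard's three-lines theorem, applied to $S(a'\tanh x)$ and combined with conjugation symmetry, gives
$$|S|=O\big(\epsilon^{(b_1-b_0)/(\pi/4-b_0)}\big)\quad\text{on }\partial(a'D_{b_1}).$$
By Cauchy's formula,
$$\int\phi(f)\,d\mu=\frac1{2\pi i}\oint_{\partial(a'D_{b_1})}\phi(\zeta)S(\zeta)\,d\zeta .$$
Hence $\alpha(\phi)\ge(b_1-b_0)/(\pi/4-b_0)$. Let $b_0\downarrow0$ and $b_1\uparrow b(\phi)$.

*Part 3.* The poles of $\sigma$ are the odd multiples of $i\pi$. The map $\tanh$ is injective on $|\operatorname{Im}x|<\pi/4$, and $a\tanh(iy)=ia\tan y$. Thus $b(\sigma)=\min\{\pi/4,\arctan(\pi/a)\}$, and Part 2 applies. ∎
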